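# The shortest detectable epidemic in branching integer-valued time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long an epidemic change must last to be detected in a count series of length $n$. The series is a branching process with immigration of finite order, its offspring and immigration laws are unknown, and its reproduction number $R$ may reach or exceed one during the epidemic. We construct a test whose level holds at every sample size for all such laws.

For the power, the background is stationary and subcritical, with an immigration law charging 0 and 1. The epidemic has immigration, nondegenerate offspring laws and finite variances, and starts after time $n^{1-o(1)}$. The test detects it once its log-likelihood ratio, each term capped at $(1-\varepsilon)\log n$, exceeds $(1+\varepsilon)\log n$. If the ratio is below $(1-\varepsilon)\log n$, no test detects it uniformly in the onset, even with all laws known.

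Under regularity conditions on the background, and at order one when $R\ge1$, these bounds give the optimal limiting power exactly. The critical duration is of order $\log n$ if $R<1$. For a light-tailed background it falls to $\sqrt{\log n}$ if $R=1$ and to $\log\log n$ if $R>1$. For power-law offspring these two orders become $\log n/\log\log n$ and $\sqrt{\log n}$. In these four cases, a confirmation step keeps the critical durations to first order and extends the level to general stationary count series with a contractive conditional mean.

## 1 Introduction

In an epidemic change, the law of the observations switches at an unknown time and later switches back (Levin and Kline (1985), Yao (1993)). Diop and Kengne (2021) studied this problem for count series whose conditional distribution is unknown. Their test is consistent when the epidemic fills a fixed proportion of the sample and both regimes satisfy a contraction condition.

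An outbreak of an infectious disease often has neither feature. It is short, and while it lasts each case produces on average at least one new case (see Held *et al.* (2006)). This paper determines how long such an episode must last to be detected, and whether the answer depends on knowing the distributions.

Fix an order $d\ge1$, laws $F=(F_0,\dots,F_d)$ on $\mathbb N_0=\{0,1,\dots\}$ and a set $\mathcal T\subseteq\mathbb Z$.

**Class $\mathcal{BI}_{\mathcal T}(F)$.** A process $(Y_t)$ is in this class if
$$
Y_t=\zeta_{t,0}+\sum_{j=1}^d\sum_{i=1}^{Y_{t-j}}\zeta_{t,j,i},\qquad t\in\mathcal T, \tag{1.1}
$$
where $\zeta_{t,0}\sim F_0$ and $\zeta_{t,j,i}\sim F_j$ are independent of each other and of the past.

Thus $F_0$ governs imported cases, and $F_j$ governs the offspring of a case at lag $j$ (Latour (1998)). Bernoulli offspring give the INAR($d$) model, and Poisson laws give the Poisson INARCH($d$) model. Heavy-tailed offspring describe superspreading (Lloyd-Smith *et al.* (2005)). During the epidemic, $F$ is replaced by $G=(G_0,\dots,G_d)$. The sum $R$ of the offspring means of $G$ is unrestricted.

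Firstly, we build one test that is valid for every $F$. Under the assumptions of Section 2, and for an onset after time $n^{1-o(1)}$, it needs asymptotically no more evidence than a test that knows $F$ and $G$, apart from a cap on the contribution of a single observation. The cap cannot be removed. The difficulty is that an outbreak makes transitions never seen in the background, and the test must certify that their probabilities are as small as $n^{-1+o(1)}$. We show that the transitions out of $d+1$ fixed states suffice for this, with no assumption on the laws (Proposition 2.1).

Secondly, we compute the optimal limiting power in five regimes (Theorem 4.1). The background satisfies regularity conditions, and $d=1$ when $R\ge1$. The critical duration changes order at $R=1$. With light tails, a self-sustaining epidemic becomes detectable once it has produced an explicit multiple of $\log n$ cases. The time this takes is random, so the limiting power is a nondegenerate curve.

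Thirdly, we add a confirmation step that makes the level valid on the whole class of Diop and Kengne (2021), including nonlinear and infinite-memory models (Theorem 5.1). For $d=1$ and $R\ge1$, it costs a negligible fraction of the critical duration.

Change tests for stationary count models are given in Pap and Szabó (2013) and Diop and Kengne (2020). The detection delay in the latter is bounded by $O_P(m^{1/2+\varepsilon})$ after $m$ training observations. For short changes in a mean, see Dümbgen and Spokoiny (2001), Chan and Walther (2013) and Köhne and Mies (2025).

The closest results come from sequential detection. Lai (1998) treats log-likelihood ratios that grow linearly. Liang *et al.* (2023) allow other deterministic growth rates, and obtain doubly logarithmic delays for an exponentially growing Gaussian mean. They need a known pre-change law and a normalized ratio with a constant limit, and here the limit may be random. Bhattacharyya and Ramdas (2026) attain the Kullback–Leibler delay with both laws unknown, for independent observations; see also Saha and Ramdas (2026). For branching models, Kammerer and Stummer (2020) study divergences in the Poisson case. Sornette (2026) examines transient supercriticality in Hawkes processes by likelihood methods and simulation. We know of no earlier sharp detection limit for a critical or supercritical epidemic with unknown laws.

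Several of our tools are standard: mixture scans with Ville's inequality (Lai (1998), Shin *et al.* (2024)), the truncated second moment method (Dümbgen and Spokoiny (2001)), and confidence bounds for null probabilities (Berger and Boos (1994)). The power results are asymptotic, and no numerical study is included.

Section 2 states the assumptions and estimates the transition kernel. Section 3 defines the test and gives its level, its power and the lower bound. Section 4 computes the critical durations, Section 5 treats the general class, and Section 6 contains the proofs.

## 2 Assumptions and estimation of the transition kernel

We use the following notation.

- $X_t=(Y_t,\dots,Y_{t-d+1})$, and $|z|=z_1+\dots+z_d$ for $z\in[0,\infty)^d$.
- $e_0=0$, and $e_1,\dots,e_d$ are the unit vectors.
- $F^{*z}=F_1^{*z_1}*\dots*F_d^{*z_d}$, where $*$ is convolution.
- $p(z,\cdot)=F_0*F^{*z}$ and $q(z,\cdot)=G_0*G^{*z}$ are the laws of $Y_t$ given $X_{t-1}=z$ in the two regimes.
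- For laws $\mu,\mu'$ on $\mathbb N_0$, $\ h_y(\mu,\mu')=\big(\sum_{k\le y}(\sqrt{\mu(k)}-\sqrt{\mu'(k)})^2\big)^{1/2}$.

The next two assumptions concern only the power of the test.

**(A)** The laws $F_j$ have finite means $m_j$, with $m_1+\dots+m_d<1$, and $F_0(0)F_0(1)>0$.

**(B)** $G\ne F$, the laws $G_j$ have finite variances, $G_0(0)<1$, and none of $G_1,\dots,G_d$ is a point mass.

Let $b_j$ be the mean of $G_j$, and put $b=(b_1,\dots,b_d)$ and $R=|b|$.

A solution of (1.1) superposes the independent families of the immigrants and of the initial individuals. If the offspring means sum to less than one, a family has finite mean size. Summing over all past immigrants then gives a stationary ergodic solution with finite mean. Any other solution can be coupled to coincide with it eventually. Under (A) we have $F_j(0)>0$ for all $j$, so $e_0,\dots,e_d$ have positive stationary probability.

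Fix $n>d$ and $\alpha\in(0,1)$. For $d\le s\le n$, let $N_{s,j}$ be the number of times $t\in(d,s]$ with $X_{t-1}=e_j$. Let $\widehat\pi_{s,j}$ be the empirical law of the corresponding $Y_t$, and put $N_s=\min_{0\le j\le d}N_{s,j}$.

Suppose $N_s\ge1$. Given $y$, for $j=1,\dots,d$ let $\widehat F_j$ minimize $h_y(\widehat\pi_{s,0}*\mu,\widehat\pi_{s,j})$ over the laws $\mu$ on $\{0,\dots,y+1\}$. Set
$$
\widehat p_s(z,y)=(\widehat\pi_{s,0}*\widehat F^{*z})(y),\qquad 
\Delta_s(z,y)=(4|z|+1)\sqrt{\frac{(y+1)\gamma_n}{N_s}},\qquad 
\gamma_n=\log\frac{4(d+1)n^3}{\alpha}.
$$

**Proposition 2.1.** *Let $(Y_t)\in\mathcal{BI}_{\{d+1,\dots,n\}}(F)$, with arbitrary $F$ and arbitrary initial values. With probability at least $1-\alpha/(2n)$,*
$$
\Big|\sqrt{\widehat p_s(z,y)}-\sqrt{p(z,y)}\Big|\le\Delta_s(z,y) \tag{2.1}
$$
*for all $z$, all $y$ and all $s$ with $N_s\ge1$.*

The bound covers states that were never visited. It does not require $\widehat F_j$ to be close to $F_j$, so no stability of deconvolution is needed. We define
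$$
\overline p_s(z,y)=\big(\sqrt{\widehat p_s(z,y)}+\Delta_s(z,y)\big)^2,
$$
and $\overline p_s=1$ if $N_s=0$.

## 3 Change-point test and asymptotic results

From $(Y_1,\dots,Y_n)$ we test

$H_0$: $(Y_t)\in\mathcal{BI}_{\{d+1,\dots,n\}}(F)$ for some $F$,

against

$H_1$: for some $t_1^*<t_2^*$, the laws $F$ are replaced by $G\ne F$ at the times $t_1^*<t\le t_2^*$.

The kernel $q$ is handled by a mixture. For $\theta\in[0,\infty)^d$, put
$$
g_\theta(z,y)=\frac{\sqrt{1+|z|}}{5\,\big(1+|z|+(y-\theta\cdot z)^2\big)} .
$$
Comparison with an integral gives $\sum_y g_\theta(z,y)\le(1+\pi)/5<1$.

Let $\mathcal R$ be the countable set of finitely supported arrays $r(z,y)$ of nonnegative rationals such that $r(z):=\sum_y r(z,y)\le1$ for all $z$. Fix weights $w_r>0$ with sum one. For $d\le k_1<k_2\le n$, define
$$
q_{r,\theta}(z,y)=r(z,y)+(1-r(z))\,g_\theta(z,y),
$$
$$
\overline q_{k_1,k_2}=\sum_{r\in\mathcal R}w_r\int_{[0,\infty)^d}\prod_{t=k_1+1}^{k_2}q_{r,\theta}(X_{t-1},Y_t)\,e^{-|\theta|}\,d\theta .
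$$
The array $r$ fits the epidemic at small states, and $g_\theta$ fits it at large ones. The test statistic is
$$
\widehat Q_n=\max_{d\le k_1<k_2\le n}\widehat Q_{n,k_1,k_2},\qquad
\widehat Q_{n,k_1,k_2}=\log\overline q_{k_1,k_2}-\sum_{t=k_1+1}^{k_2}\log\overline p_{k_1}(X_{t-1},Y_t). \tag{3.1}
$$
We reject $H_0$ if $\widehat Q_n\ge\log(2n/\alpha)$. Let $\tau_n$ be the first $k_2$ at which some $\widehat Q_{n,k_1,k_2}$ reaches this threshold. It is a stopping time, and the critical region is $\{\tau_n\le n\}$.

**Theorem 3.1.** *For every $n>d$, every $\alpha\in(0,1)$ and every process satisfying $H_0$, we have $\mathbb P(\tau_n\le n)\le\alpha$.*

Under (A), let $\mathbb P_0$ be the stationary law without change. Let $\mathbb P_{s,\ell}$ be the law under $H_1$ with $t_1^*=s$ and $t_2^*=s+\ell$, the process being stationary up to time $s$. Let $\mathbb Q$ be the law of a process that is stationary under $F$ up to time 0 and follows $G$ afterwards. Define
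$$
\xi_t=\log\frac{q(X_{t-1},Y_t)}{p(X_{t-1},Y_t)},\qquad 
\Lambda_\ell=\sum_{t=1}^{\ell}\xi_t,\qquad 
\Lambda_\ell(c)=\sum_{t=1}^{\ell}\min(\xi_t,c).
$$
We call $(\alpha_n)$ *admissible* if $\log(1/\alpha_n)=o(\log n)$. We call $(s_n)$ *admissible* if $\log s_n/\log n\to1$.

**Theorem 3.2.** *Assume (A) and (B), and let $\varepsilon\in(0,1)$. Run the test at admissible levels $\alpha_n$. For admissible onsets $s_n$ and any durations $1\le\ell_n\le n-s_n$,*
$$
\mathbb P_{s_n,\ell_n}(\tau_n\le s_n+\ell_n)\ \ge\ \mathbb Q\Big(\Lambda_{\ell_n}\big((1-\varepsilon)\log n\big)\ge(1+\varepsilon)\log n\Big)-o(1). \tag{3.2}
$$

For a test $\phi$ with values in $[0,1]$, write $\Pi_{n,\ell}(\phi)=\min_{n/2\le s\le n-\ell}\mathbb E_{s,\ell}\,\phi$ for its worst-case power.

**Theorem 3.3.** *Assume (A), and let $\varepsilon\in(0,1)$ and $\log\ell_n=o(\log n)$. Let $\phi_n$ be any tests with $\mathbb E_0\phi_n\le\alpha_n$; they may depend on $F$, $G$ and $\ell_n$. Then*
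$$
\Pi_{n,\ell_n}(\phi_n)\ \le\ \alpha_n+\mathbb Q\big(\Lambda_{\ell_n}>(1-\varepsilon)\log n\big)+o(1). \tag{3.3}
$$

The event in (3.2) involves no data after the epidemic. The two theorems therefore also bound the distribution of the detection delay for a persistent change.

The cap in (3.2) cannot be removed. To see this, take $G_j=F_j$ for $j\ge1$, and let $G_0$ charge a point outside the support of $F_0$. Then $\mathbb Q(\Lambda_1=\infty)>0$. Consider the null process with immigration law $(1-1/n)F_0+G_0/n$, started as under $\mathbb P_0$. For each $d\le s<n$, it uses $G_0$ at time $s+1$ and at no other time with probability at least $1/(en)$. Hence every test of level $\alpha_n$ on $H_0$ satisfies $\sum_s\mathbb E_{s,1}\phi\le en\alpha_n$. Its worst-case power tends to zero with $\alpha_n$.

## 4 Critical duration of an epidemic

If $R<1$, let $\mu_G$ be the stationary law of $X_t$ under $G$, and put
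$$
K=\sum_z\mu_G(z)\sum_y q(z,y)\log\frac{q(z,y)}{p(z,y)}\in[0,\infty].
$$
For $R\ge1$ we take $d=1$ and use the following conditions on the background.

**(C)** $\sup_k\,(1+k^2)^{-1}\log(1/F_0(k))<\infty$.

**(LT)** Let $\psi(u)=\log\sum_kF_1(k)e^{uk}$. There is $u>0$ such that $F_0$ and $F_1$ have finite moment generating functions near $u$, and $\psi'(u)=R$. We put $I=uR-\psi(u)>0$.

**(HT)** For some $\beta>1$, $F_1(k)=k^{-1-\beta+o(1)}$ and $F_0(k)\le k^{-\beta+o(1)}$ as $k\to\infty$. We put $\kappa=\beta-1/2$.

Two classical limit theorems apply under $\mathbb Q$ when $d=1$ and (B) holds. Let $\sigma^2$ be the variance of $G_1$.

If $R=1$, then $Y_{[\ell\,\cdot]}/\ell$ converges weakly in the Skorokhod space to the solution of
$$
d\mathcal Y_t=b_0\,dt+\sigma\sqrt{\mathcal Y_t}\,d\mathcal B_t,\qquad\mathcal Y_0=0, \tag{4.1}
$$
where $\mathcal B$ is a Brownian motion (Wei and Winnicki (1989)). The initial families die out and do not affect the limit. The variable $\mathcal Y_1$ has a gamma law. The integral $S=\int_0^1\mathcal Y_t\,dt$ satisfies (Revuz and Yor (1999), Chapter XI)
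$$
\mathbb Ee^{-\lambda S}=\big(\cosh(\sigma\sqrt{\lambda/2})\big)^{-2b_0/\sigma^2}.
$$
If $R>1$, then (Seneta (1970))
$$
Y_t/R^t\longrightarrow W\in(0,\infty)\quad\text{a.s.} \tag{4.2}
$$

**Table 1.** The five regimes.

| Row | Conditions | $\nu_\ell$ | $Z$ | Critical duration |
|---|---|---|---|---|
| 1 | $R<1$, any $d$, $F_0$ of full support | $\ell$ | $K$ | $\log n/K$ |
| 2 | $R=1$, $d=1$, (C), (LT) | $\ell^2$ | $IS$ | order $\sqrt{\log n}$ |
| 3 | $R>1$, $d=1$, (C), (LT) | $R^\ell$ | $IW/(R-1)$ | $\log\log n/\log R+O(1)$ |
| 4 | $R=1$, $d=1$, (C), (HT) | $\ell\log\ell$ | $\kappa$ | $\log n/(\kappa\log\log n)$ |
| 5 | $R>1$, $d=1$, (C), (HT) | $\ell^2$ | $\frac12\kappa\log R$ | $\sqrt{2\log n/(\kappa\log R)}$ |

**Theorem 4.1.** *Assume (A), (B) and the conditions of one row of Table 1. Then $Z>0$ a.s., and $\Lambda_\ell/\nu_\ell\to Z$ in law under $\mathbb Q$. In rows 2 and 3, $Z$ has no atoms.*

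*Let $\alpha_n\to0$ be admissible and $\ell_n\le n/3$. Suppose that $\nu_{\ell_n}/\log n\to x\in[0,\infty]$, possibly along a subsequence. Assume that $Z<\infty$ if $x=0$, and that $\mathbb P(xZ=1)=0$. Then*
$$
\lim\Pi_{n,\ell_n}\big(\mathbf 1\{\tau_n\le n\}\big)=\mathbb P(xZ>1),\qquad
\limsup\Pi_{n,\ell_n}(\phi_n)\le\mathbb P(xZ>1),
$$
*for all tests $\phi_n$ with $\mathbb E_0\phi_n\le\alpha_n$.*

Thus one test, which is told neither the laws nor the row, has the optimal limiting power in every row. The power jumps from 0 to 1 at the critical duration in rows 1, 4 and 5. It rises continuously with $x$ in rows 2 and 3.

For example, take a Poisson INARCH(1) series whose mean changes from $\omega+mY_{t-1}$ to $\omega'+RY_{t-1}$, with $\omega,\omega'>0$ and $0<m<1\le R$. Rows 2 and 3 apply, with $\sigma^2=R$ and $I=R\log(R/m)-R+m$. A background with Bernoulli offspring does not satisfy (LT) for $R\ge1$. It is covered by Theorems 3.1–3.3, but not by rows 2–5.

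## 5 Extension to the general class

Fix $a_k\ge0$, $k\ge0$, with $A=\sum_{k\ge1}a_k<1$ and $a_k=O(k^{-\gamma})$ for some $\gamma>1$. Let $\mathcal{OD}$ be the class of stationary count processes with finite mean such that
$$
\mathbb E(Y_t\mid\mathcal F_{t-1})\le a_0+\sum_{k\ge1}a_kY_{t-k}, \tag{5.1}
$$
where $(\mathcal F_t)$ is a filtration to which the process is adapted. The null class of Diop and Kengne (2021) is contained in $\mathcal{OD}$. One takes their contraction coefficients as $a_k$, and $a_0=\sup_\theta f_\theta(0)$, where $f_\theta$ is their conditional mean function.

Put $a_k^*=\sup_{i\ge k}a_i$ and
$$
\overline D=\frac{a_0}{1-A}\sum_{k\ge1}a_k^*,\qquad 
U_t=a_0+\frac{2\overline D}{\alpha}+\sum_{k=1}^{t-1}a_kY_{t-k}.
$$
For $n\ge3$, compute $\tau_n$ at level $1/\log n$. The *confirmed test* rejects if, for some $j\ge0$ and some $\tau_n+j<k\le n$,
$$
\prod_{t=\tau_n+j+1}^{k}\frac{1+Y_t}{1+U_t}\ \ge\ \frac{2(j+1)(j+2)}{\alpha}. \tag{5.2}
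$$
The branching model now only selects the time at which (5.1) is examined.

**Theorem 5.1.** *(i) The confirmed test has level $\alpha$ for every $n>\max(d,2)$ and every process in $\mathcal{OD}$.*

*(ii) Assume $d=1$, (A), (B) and $R\ge1$. Let $\alpha$ be fixed, $s_n$ be admissible and $\ell_n\to\infty$. Let $k_n\to\infty$, with $k_n/\log\ell_n\to\infty$ if $R=1$, and suppose $s_n+\ell_n+k_n\le n$. Then the power of the confirmed test under $\mathbb P_{s_n,\ell_n+k_n}$ is at least the right-hand side of (3.2), for every $\varepsilon\in(0,1)$.*

In rows 2, 4 and 5, the choice $k_n=\lceil\sqrt{\ell_n}\rceil$ leaves $x$ unchanged. In row 3, $k_n$ may diverge arbitrarily slowly. Theorem 3.3 still applies whenever the background lies in $\mathcal{OD}$. For such backgrounds, requiring validity on all of $\mathcal{OD}$ does not change the critical durations of rows 2–5 to first order.

## 6 Proofs of the main results

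We write $L=\log n$. The constants $C$ may change from line to line. "With high probability" means with probability tending to one.

### 6.1 Proof of Proposition 2.1

**Lemma 6.1.** *For all laws $\mu,\mu',\nu,F_j,F_j'$ on $\mathbb N_0$ and all $y,z$,*
$$
h_y(\mu*\nu,\mu'*\nu)\le h_y(\mu,\mu'), \tag{6.1}
$$
$$
h_y(\mu*F^{*z},\mu*F'^{*z})\le\sum_{j=1}^d z_j\,h_y(\mu*F_j,\mu*F_j'). \tag{6.2}
$$

**Proof.** The triangle inequality for the Euclidean norm gives
$$
\big(\sqrt{\mu*\nu(k)}-\sqrt{\mu'*\nu(k)}\big)^2\le\sum_{i\le k}\nu(k-i)\big(\sqrt{\mu(i)}-\sqrt{\mu'(i)}\big)^2 .
$$
Summing over $k\le y$ proves (6.1).

For (6.2), replace the factors $F_j$ by $F_j'$ one at a time. Convolution is commutative, so two consecutive laws have the form $(\mu*F_j)*\nu$ and $(\mu*F_j')*\nu$. Apply (6.1) to each such pair and add. ∎

Put $\pi_j=p(e_j,\cdot)$, so that $\pi_0=F_0$ and $\pi_j=F_0*F_j$ for $j\ge1$. By the strong Markov property, the values that follow the successive visits to $e_j$ can be realized as an initial segment of an i.i.d. sequence with law $\pi_j$.

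A binomial frequency $\widehat f$, with $N$ trials and mean $f$, satisfies
$$
\mathbb P\big(|\sqrt{\widehat f}-\sqrt f|\ge v\big)\le2e^{-Nv^2}
$$
(Okamoto (1959)). Take a union bound over $0\le j\le d$, $N\le n$ and $k<n$. Outside an event of probability $2(d+1)n^2e^{-\gamma_n}=\alpha/(2n)$, we get
$$
h_y(\widehat\pi_{s,j},\pi_j)\le\eta:=\sqrt{(y+1)\gamma_n/N_s}\qquad\text{for all }s,\ j\text{ and }y<n .
$$

By (6.1), $h_y(\widehat\pi_{s,0}*F_j,\widehat\pi_{s,j})\le2\eta$. The left side depends only on $F_j(0),\dots,F_j(y)$, so the minimizer $\widehat F_j$ satisfies the same bound. Hence
$$
h_y(\widehat\pi_{s,0}*\widehat F_j,\widehat\pi_{s,0}*F_j)\le4\eta .
$$
Apply (6.2) with $\mu=\widehat\pi_{s,0}$, and then (6.1):
$$
h_y(\widehat\pi_{s,0}*\widehat F^{*z},\,F_0*F^{*z})\le4|z|\eta+\eta .
$$
This gives (2.1) for $y<n$. For $y\ge n$, it holds because $\Delta_s\ge1$. ∎

### 6.2 Proof of Theorem 3.1

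On the event (2.1), $\overline p_s\ge p$ for all $s$. Therefore
$$
\exp\widehat Q_{n,k_1,k_2}\le\overline q_{k_1,k_2}\Big/\prod_{t=k_1+1}^{k_2}p(X_{t-1},Y_t).
$$
Each $q_{r,\theta}(z,\cdot)$ has mass at most one. For fixed $k_1$, the right side is thus a nonnegative supermartingale in $k_2$, started at 1. By Ville's inequality, it reaches $2n/\alpha$ with probability at most $\alpha/(2n)$. Summing over $k_1$ and adding the probability that (2.1) fails gives at most $\alpha$. ∎

### 6.3 Proof of Theorem 3.2

We use the Kolmogorov–Rogozin bound (Petrov (1995), Chapter 2): every atom of a sum of $N$ i.i.d. nondegenerate variables is at most $C/\sqrt N$. We also use
$$
\mathbb E_{\mathbb Q}(e^{-\xi_t}\mid X_{t-1},X_{t-2},\dots)\le1,\qquad\text{hence}\qquad\mathbb Q(\xi_t<-v)\le e^{-v}. \tag{6.3}
$$

**Lemma 6.2.** *Under (B), uniformly in $z$,*
$$
\sum_yq(z,y)\log^+\frac{3q(z,y)}{g_b(z,y)}\le C,\qquad 
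\sum_yq(z,y)\Big|\log q(z,y)+\tfrac12\log(1+|z|)\Big|\le C .
$$

**Proof.** Some $z_j$ is at least $|z|/d$, so $q(z,y)\le C(1+|z|)^{-1/2}$. Also $\sum_yq(z,y)(y-b\cdot z)^2\le C(1+|z|)$. Jensen's inequality now gives the first bound.

The expression inside the absolute value is bounded above. Its mean is bounded below, because
$$
\sum_yq\log q\ge\sum_yq\log g_b\ge-\tfrac12\log(1+|z|)-C .
$$
This gives the second bound. ∎

**Lemma 6.3.** *Assume (A) and (B), and put $K=\infty$ if $R\ge1$. Then $K>0$, and for every $K'<K$,*
$$
\mathbb Q\big(\Lambda_\ell(c)\ge K'\ell\big)\to1\qquad\text{as }\min(\ell,c)\to\infty .
$$
*If $R<1$ and $F_0$ has full support, then $\Lambda_\ell/\ell\to K$ a.s.*

**Proof.** *Case $R<1$.* The process can be coupled to coincide eventually with the stationary process under $G$. By (6.3) and the ergodic theorem, $\Lambda_\ell(c)/\ell$ converges a.s. for each fixed $c$. Its limit increases to $K$ as $c\to\infty$. Since $\Lambda_\ell(c)$ is nondecreasing in $c$, the displayed convergence follows. If $F_0$ has full support, every $\xi_t$ is finite, and the same argument applies to $\Lambda_\ell$.

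Suppose that $K=0$. Then $p(z,\cdot)=q(z,\cdot)$ on the support of $\mu_G$. The logarithms of their generating functions are affine in $z$. Since $F\ne G$, this support lies in an affine hyperplane. By stationarity, $Y_t$ is then a function of its past. This is impossible, because $q(z,\cdot)$ is nondegenerate for $z\neq0$ and $\mu_G(0)<1$.

*Case $R\ge1$.* Put $v_j=(b_j+\dots+b_d)/R$, so that $1=v_1\ge v_j\ge v_d>0$. Let $M_Gz=(b\cdot z,z_1,\dots,z_{d-1})$, and define $M_F$ likewise. For $z\ge0$ we have $v\cdot M_Gz\ge v\cdot z$, with equality if $R=1$.

We first show that $|X_t|\to\infty$ in probability. Keep each child independently with probability $1/R$, deleting the others with their descendants. This lowers the counts and makes the offspring means $b_j/R$.

Let $\widetilde X_k$ be the state vector of the reduced family of one immigrant, $k$ steps after its arrival. Then $v\cdot\widetilde X_k$ is a martingale with mean 1. Its increments have variance at most $C\,\mathbb E|\widetilde X_{k-1}|\le C/v_d$. The Cauchy–Schwarz inequality gives
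$$
\mathbb P(\widetilde X_k\ne0)\ge1/(1+Ck).
$$
Now $|X_t|$ is at least the number of arrival times in $[1,t]$ whose families contribute to $X_t$. These are independent events, and the sum of their probabilities diverges with $t$. The claim follows.

Next, $|M_G^kz|\ge v_d|z|$ for all $k$, whereas $M_F^k\to0$. Fix $k$ such that $|M_F^kz|\le v_d|z|/2$ for all $z\ge0$. Start from $X_0=z$ and let $|z|\to\infty$. By the weak law of large numbers, $X_k=M_G^kz+o_P(|z|)$ under $G$, and $X_k=M_F^kz+o_P(|z|)$ under $F$. The two laws of $(Y_1,\dots,Y_k)$ thus become singular, and their Hellinger affinity satisfies
$$
\rho(z)=\mathbb E_{\mathbb Q}(e^{-\Lambda_k/2}\mid X_0=z)\longrightarrow0 .
$$

Put $\rho_c(z)=\mathbb E_{\mathbb Q}(e^{-\Lambda_k(c)/2}\mid X_0=z)>0$. Bound $e^{-\min(\xi_t,c)/2}$ by $e^{-\xi_t/2}+e^{-c/2}$, expand the product and use (6.3):
$$
\rho_c(z)\le\rho(z)+(1+e^{-c/2})^k-1 .
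$$
So $\rho_c\le2^k$ for $c\ge0$, and $\rho_c(X_{jk})\to0$ in probability as $\min(j,c)\to\infty$.

The variable $e^{-\Lambda_{Jk}(c)/2}/\prod_{j<J}\rho_c(X_{jk})$ has mean one. Markov's inequality gives
$$
\Lambda_{Jk}(c)\ge-2\sum_{j<J}\log\rho_c(X_{jk})-O_P(1).
$$
Hence $\Lambda_{Jk}(c)/J\to\infty$ in probability. By (6.3), fewer than $k$ further terms contribute at least $-O_P(1)$. ∎

We now prove the theorem. Put $c_n=(1-\varepsilon)L$, and shift time so that the onset is 0.

*Step 1: reduction to short windows.* By Lemma 6.3 there is a sequence $\overline\ell_n$ with $\mathbb Q(\Lambda_{\overline\ell_n}(c_n)\ge2L)\to1$. It can be taken $O(L)$ if $R<1$. If $R\ge1$, a diagonal argument makes it $o(L)$.

Put $\ell=\min(\ell_n,\overline\ell_n)$. Replacing $\ell_n$ by $\ell$ lowers the probability on the right of (3.2) by at most $o(1)$. The threshold of the test is $(1+o(1))L$. It therefore suffices to prove
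$$
\widehat Q_{n,s_n,s_n+\ell}\ge\Lambda_\ell(c_n)-o_P(L). \tag{6.4}
$$

By induction, $\mathbb E_{\mathbb Q}Y_t\le C$ if $R<1$, and $\mathbb E_{\mathbb Q}Y_t\le C(1+t)R^t$ if $R\ge1$. So there is $B_n\ge1$, with $B_n=n^{o(1)}$, such that with high probability $|X_t|\le B_n$ for $0\le t\le\ell$.

Put $u_n=1/((B_n+1)L^2)$. For each $t$,
$$
\mathbb Q\big(Y_t\le B_n,\ q(X_{t-1},Y_t)<u_n\big)\le L^{-2}.
$$
Hence, with high probability, we also have $q(X_{t-1},Y_t)\ge u_n=n^{-o(1)}$ for $1\le t\le\ell$. We work on these two events.

*Step 2: the cost of not knowing $F$.* By the ergodic theorem, $N_{s_n}\ge s_n/C$ with high probability. Moreover $\gamma_n=O(L)$. Apply Proposition 2.1 to the data before the onset. With high probability, at every transition of the window,
$$
\sqrt{\overline p_{s_n}}\le\sqrt p+2\Delta_{s_n}\le\sqrt p+n^{-1/2+o(1)}.
$$
Divide by $\sqrt q\ge n^{-o(1)}$:
$$
\sqrt{\overline p_{s_n}/q}\le e^{-\xi_t/2}+n^{-1/2+o(1)}\le e^{-\min(\xi_t,c_n)/2}\big(1+n^{-\varepsilon/2+o(1)}\big).
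$$
Since $\ell=O(L)$, this gives
$$
\sum_{t=1}^\ell\log\frac{q(X_{t-1},Y_t)}{\overline p_{s_n}(X_{t-1},Y_t)}\ge\Lambda_\ell(c_n)-o(1). \tag{6.5}
$$

*Step 3: the cost of not knowing $G$.* If $\theta\in b+[0,1/B_n]^d$ and $|z|\le B_n$, then $|(\theta-b)\cdot z|\le1$, so $g_\theta\ge g_b/3$. This cube has prior mass at least $e^{-R-d}B_n^{-d}=n^{-o(1)}$. For fixed $r\in\mathcal R$, put $\underline q_r(z,y)=r(z,y)+(1-r(z))g_b(z,y)/3$. Then
$$
\log\overline q_{s_n,s_n+\ell}\ge\sum_{t=1}^\ell\log q(X_{t-1},Y_t)-T_r-o(L),\qquad 
T_r=\sum_{t=1}^\ell\log^+\frac{q}{\underline q_r}(X_{t-1},Y_t). \tag{6.6}
$$
If $R\ge1$, take $r=0$. Lemma 6.2 gives $\mathbb E_{\mathbb Q}T_0\le C\ell=o(L)$.

If $R<1$, fix $\delta\in(0,1/10)$ and integers $J,J'$. Choose $r$ with $(1-2\delta)q\le r\le(1-\delta)q$ on $\{|z|\le J,\ y\le J'\}$, and $r=0$ elsewhere. For $|z|\le J$,
$$
\sum_yq\log^+\frac q{\underline q_r}\le3\delta+\sum_{y>J'}q\Big(\log\frac1\delta+\log^+\frac{3q}{g_b}\Big).
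$$
By Lemma 6.2, this is at most $4\delta$ once $J'$ is large. For $|z|>J$, the left side is at most $C$, independently of $\delta$, $J$ and $J'$. Since $\mathbb Q(|X_t|>J)\le C/J$, we get
$$
\mathbb E_{\mathbb Q}T_r\le(4\delta+C/J)\ell .
$$
This is an arbitrarily small multiple of $L$.

In both cases, (6.6) and Markov's inequality give $\log\overline q_{s_n,s_n+\ell}\ge\sum_t\log q(X_{t-1},Y_t)-o_P(L)$. Together with (6.5), this proves (6.4). ∎

### 6.4 Proof of Theorem 3.3

Take $N=n^{1-o(1)}$ disjoint windows $(t_j,t_j+\ell_n]$ in $[n/2,n]$. Let $\Lambda^{(j)}$ be the sum of the $\xi_t$ over window $j$, and put
$$
\Gamma_j=e^{\Lambda^{(j)}}\mathbf 1\{\Lambda^{(j)}\le(1-\varepsilon)L\}.
$$
The laws $\mathbb P_0$ and $\mathbb P_{t_j,\ell_n}$ use the same kernel outside the window. Hence
$$
\mathbb E_{t_j,\ell_n}\phi_n\le\mathbb E_0(\phi_n\Gamma_j)+\mathbb Q\big(\Lambda_{\ell_n}>(1-\varepsilon)L\big).
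$$
Let $\overline\Gamma_j=\mathbb E_0(\Gamma_j\mid Y_t,\,t\le t_j)$, which is at most 1. The variables $\Gamma_j-\overline\Gamma_j$ are martingale differences. Their variances are at most $\mathbb E_0\Gamma_j^2\le n^{1-\varepsilon}$. Therefore
$$
\frac1N\sum_j\mathbb E_0(\phi_n\Gamma_j)\le\alpha_n+\sqrt{n^{1-\varepsilon}/N}=\alpha_n+o(1).
$$
Bounding the minimum over $j$ by the average proves (3.3). ∎

### 6.5 Proof of Theorem 4.1

Put $\Psi(z)=Iz$ under (LT), and $\Psi(z)=\kappa\log(1+z)$ under (HT). Write $\mathbb E_z$ for expectation under $\mathbb Q$ given $Y_0=z$.

**Lemma 6.4.** *In rows 2–5, $\mathbb E_z|\xi_1-\Psi(z)|$ is finite for every $z$, and is $o(\Psi(z))$ as $z\to\infty$.*

**Proof.** In both cases there is an integer $k>R$ with $F_1(k)>0$. With $j=\min(z,[y/k])$,
$$
p(z,y)\ge F_1(k)^jF_1(0)^{z-j}F_0(y-jk),\qquad 0\le y-jk\le k+|y-Rz| .
$$
Condition (C) then gives
$$
0\le-\log p(z,y)\le C\big(1+z+(y-Rz)^2\big). \tag{6.7}
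$$
With Lemma 6.2, this proves finiteness. By the same lemma, it remains to show that $-\log p(z,Y_1)$ is equivalent in $L^1$ to $Iz$ under (LT), and to $\beta\log z$ under (HT). Let $\Sigma_z$ be a sum of $z$ independent variables with law $F_1$.

*Light tails.* Let $z\to\infty$ and $y/z\to R$. Chernoff's bound at $u$ gives $p(z,y)\le e^{-z(I-o(1))}$.

For the reverse inequality, choose $u_z\to u$ with $\psi'(u_z)=y/z$, and fix $\eta>0$. Under the law tilted by $u_z$, the sum $\Sigma_z$ has mean $y$. By Lyapunov's central limit theorem, the event $\{y-\eta\sqrt z\le\Sigma_z\le y\}$ has tilted probability at least $c_\eta>0$ for large $z$. The immigration supplies the remainder, so
$$
p(z,y)\ge c_\eta\,e^{z\psi(u_z)-u_zy}\min_{i\le\eta\sqrt z}F_0(i)\ge e^{-z(I+C\eta^2+o(1))}.
$$
Since $\eta$ is arbitrary, $-\log p(z,Y_1)/z\to I$ in probability.

The variables $(Y_1-Rz)/\sqrt z$ converge in law together with their second moments. Their squares are therefore uniformly integrable. By (6.7), the convergence holds in $L^1$.

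*Heavy tails.* We use the usual one-big-jump decomposition (compare Nagaev (1979)). Fix $R'\in(m_1,R)$, put $g=(R'-m_1)/2$, and let $0<\delta<g$. Suppose $y\ge R'z$.

With probability tending to one, $z-1$ offspring variables are all at most $\delta z$ and have sum at most $(m_1+g)z$. Let the immigration be zero, and let the remaining offspring variable make up the difference, which is at least $gz$. The $z$ choices of that variable give disjoint events. Thus, uniformly in $y\ge R'z$,
$$
p(z,y)\ge(F_0(0)-o(1))\,z\min_{gz\le i\le y}F_1(i)\ge z\,y^{-1-\beta-o(1)} .
$$

Conversely, let $\Sigma_z'$ be the sum of those offspring variables that are at most $\delta z$. Then
$$
p(z,y)\le z\sup_{i>\delta z}F_1(i)+\sup_{i>\delta z}F_0(i)+\mathbb P\big(\Sigma_z'\ge(m_1+g)z\big).
$$
The first two terms are at most $z^{-\beta+o(1)}$.

For the third, take $1<a<\min(\beta,2)$ and $\lambda=(a-1)\log z/(2\delta z)$. The law $F_1$ has a finite moment of order $a$, and $e^v\le1+v+v^ae^v$ for $v\ge0$. Hence
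$$
\mathbb Ee^{\lambda\Sigma_z'}\le\exp\big(\lambda m_1z+C\lambda^az^{1+(a-1)/2}\big)=e^{\lambda m_1z+o(1)} .
$$
For large $z$, the third term is at most $2z^{-(a-1)g/(2\delta)}$. This is below $2z^{-\beta}$ if $\delta$ is small enough. We have shown that, uniformly in $y\ge R'z$,
$$
(\beta-o(1))\log z\le-\log p(z,y)\le(1+\beta+o(1))\log y-\log z .
$$
Moreover $\log Y_1\le\log z+Y_1/z$. The event $\{Y_1<R'z\}$ has exponentially small probability by Chernoff's bound, and on it (6.7) is at most $Cz^2$. The required equivalence follows. ∎

*The limit of $\Lambda_\ell/\nu_\ell$.* Row 1 is Lemma 6.3.

In rows 2–5, $\mathbb E_{\mathbb Q}Y_t=O(1+t)$ if $R=1$, and $\mathbb E_{\mathbb Q}Y_t=O(R^t)$ if $R>1$. With Jensen's inequality in rows 4 and 5, this gives $\mathbb E_{\mathbb Q}\sum_{t\le\ell}\Psi(Y_{t-1})=O(\nu_\ell)$. Lemma 6.4 bounds $\mathbb E_z|\xi_1-\Psi(z)|$ by $\eta\Psi(z)+C_\eta$ for every $\eta>0$. Since $\ell=o(\nu_\ell)$,
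$$
\sum_{t=1}^{\ell}|\xi_t-\Psi(Y_{t-1})|=o_P(\nu_\ell). \tag{6.8}
$$
So we may replace $\xi_t$ by $\Psi(Y_{t-1})$, both in $\Lambda_\ell$ and in $\Lambda_\ell(c)$.

Row 2 now follows from (4.1), and rows 3 and 5 follow from (4.2). In row 4, (4.1) shows that $\log(1+Y_t)/\log t\to1$ in probability. These variables are nonnegative, with mean at most $1+o(1)$, so they converge in $L^1$. Summing over $t$ gives the limit $\kappa$.

By the product formula for $\cosh$, $S$ is a sum of independent gamma variables. It is therefore positive and has no atoms. Given $Y_t=z$, the variable $R^tW$ is a sum of $z$ i.i.d. nondegenerate martingale limits and an independent term. Its atoms are at most $C/\sqrt z$. Since $Y_t\to\infty$, $W$ has no atoms.

*The power.* Let $0<x<\infty$. Theorem 3.3, with $\varepsilon\downarrow0$, gives the upper bound for all tests. By Theorem 3.2, which holds for every admissible sequence of onsets, the lower bound follows from
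$$
\liminf_{\varepsilon\downarrow0}\ \liminf_n\ \mathbb Q\big(\Lambda_{\ell_n}((1-\varepsilon)L)\ge(1+\varepsilon)L\big)\ge\mathbb P(xZ>1). \tag{6.9}
$$
In row 1, this follows from Lemma 6.3. In rows 2, 4 and 5, (4.1) and (4.2) give $\max_{t\le\ell_n}\Psi(Y_{t-1})=o_P(L)$, so the cap has no effect.

In row 3, $\Psi(Y_{\ell_n-i})/L\to xIWR^{-i}$ a.s. for each $i\ge1$. The capped sum of the $\Psi(Y_{t-1})$, divided by $L$, therefore has lower limit at least
$$
\sum_{i\ge1}\min(xIWR^{-i},1-\varepsilon).
$$
As $\varepsilon\downarrow0$, this increases to $\sum_{i\ge1}\min(xIWR^{-i},1)$. All terms are positive, so the last sum exceeds 1 whenever $xZ=\sum_{i\ge1}xIWR^{-i}$ does. This proves (6.9).

If $x=0$, then $\Lambda_{\ell_n}=O_P(1+\nu_{\ell_n})=o_P(L)$, and Theorem 3.3 gives limiting power 0.

If $x=\infty$, fix $x'<\infty$ and let $\ell_n'$ be the least $\ell$ with $\nu_\ell\ge x'L$. Then $\ell_n'\le\ell_n$ eventually, and $\nu_{\ell_n'}/L$ is bounded. The event $\{\tau_n\le s+\ell_n'\}$ does not depend on later data. Applying (3.2) and (6.9) along subsequences gives power at least $\mathbb P(x'Z>1)-o(1)$. Let $x'\to\infty$. ∎

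### 6.6 Proof of Theorem 5.1

(i) Put $D=\sum_{j\ge0}a_{j+1}^*Y_{-j}$. It dominates $\sum_{k\ge t}a_kY_{t-k}$ for every $t\ge1$. Stationarity and (5.1) give $\mathbb EY_0\le a_0/(1-A)$, so $\mathbb ED\le\overline D$. The event $\{D\le2\overline D/\alpha\}$ thus belongs to $\mathcal F_0$ and has probability at least $1-\alpha/2$.

On this event, $\mathbb E(Y_t\mid\mathcal F_{t-1})\le U_t$ for all $t\ge1$. Since $\tau_n+j$ is a stopping time, the product in (5.2) is a nonnegative supermartingale in $k$, started at 1. By Ville's inequality, the rejection probability is at most
$$
\frac\alpha2+\sum_{j\ge0}\frac{\alpha}{2(j+1)(j+2)}=\alpha .
$$

(ii) Shift time so that the onset is 0. By Theorem 3.1, the probability of an alarm before the onset is at most $1/\log n$. By Theorem 3.2, it suffices to show that rejection fails with probability $o(1)$ on $\{0<\tau_n\le\ell_n\}$.

In the shifted time scale,
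$$
U_t\le C+D+\sum_{k<t}a_kY_{t-k}\qquad(t\ge1),
$$
where $D<\infty$ is computed from the stationary past. Fix $A'\in(A,1)$.

Suppose $R>1$. By (4.2) and dominated convergence, $\limsup U_t/R^t\le AW$. So, almost surely, $(1+Y_t)/(1+U_t)\ge1/A'$ for all large $t$. Start the product after time $\max(\tau_n,[k_n/2])$, so that $j\le k_n/2$, and run it for $[k_n/2]$ steps. These steps lie inside the epidemic. With high probability the product is at least $(1/A')^{[k_n/2]}$, while the threshold is $O(k_n^2)$.

Suppose $R=1$, and put $w_n=\lceil\sqrt{\ell_n}\rceil$. Decreasing $k_n$ if necessary, we may assume $k_n\le w_n$. By (4.1), uniformly for $\ell_n<t\le\ell_n+k_n$, we have $Y_t=Y_{\ell_n}+o_P(\ell_n)$ and
$$
U_t\le C+D+A\max_{|i-\ell_n|\le w_n}Y_i+\Big(\sum_{k>w_n}a_k\Big)\max_{1\le i\le\ell_n+w_n}Y_i=AY_{\ell_n}+o_P(\ell_n).
$$
The ratio $Y_{\ell_n}/\ell_n$ converges in law to a positive variable. With high probability, all these $k_n$ factors are therefore at least $1/A'$. Start the product after time $\ell_n$, so that $j\le\ell_n$. It reaches $(1/A')^{k_n}$, which exceeds the threshold $O(\ell_n^2)$ because $k_n/\log\ell_n\to\infty$. ∎

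## References

Berger, R. L., and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association* 89, 1012–1016.

Bhattacharyya, S., and Ramdas, A. (2026). Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179.

Chan, H. P., and Walther, G. (2013). Detection with the scan and the average likelihood ratio. *Statistica Sinica* 23, 409–428.

Diop, M. L., and Kengne, W. (2020). Poisson QMLE for change-point detection in general integer-valued time series models. arXiv:2007.13858.

Diop, M. L., and Kengne, W. (2021). Epidemic change-point detection in general integer-valued time series. arXiv:2103.13336.

Dümbgen, L., and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Annals of Statistics* 29, 124–152.

Held, L., Hofmann, M., Höhle, M., and Schmid, V. (2006). A two-component model for counts of infectious diseases. *Biostatistics* 7, 422–437.

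Kammerer, N. B., and Stummer, W. (2020). Some dissimilarity measures of branching processes and optimal decision making in the presence of potential pandemics. *Entropy* 22, 874.

Köhne, J., and Mies, F. (2025). At the edge of Donsker's theorem: asymptotics of multiscale scan statistics. arXiv:2506.05112.

Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Transactions on Information Theory* 44, 2917–2929.

Latour, A. (1998). Existence and stochastic structure of a non-negative integer-valued autoregressive process. *Journal of Time Series Analysis* 19, 439–455.

Levin, B., and Kline, J. (1985). The cusum test of homogeneity with an application in spontaneous abortion epidemiology. *Statistics in Medicine* 4, 469–488.

Liang, Y., Tartakovsky, A. G., and Veeravalli, V. V. (2023). Quickest change detection with non-stationary post-change observations. *IEEE Transactions on Information Theory* 69; arXiv:2110.01581.

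Lloyd-Smith, J. O., Schreiber, S. J., Kopp, P. E., and Getz, W. M. (2005). Superspreading and the effect of individual variation on disease emergence. *Nature* 438, 355–359.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Annals of Probability* 7, 745–789.

Okamoto, M. (1959). Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics* 10, 29–35.

Pap, G., and Szabó, T. T. (2013). Change detection in INAR(p) processes against various alternative hypotheses. *Communications in Statistics – Theory and Methods* 42; arXiv:1111.2532.

Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.

Revuz, D., and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.

Saha, A., and Ramdas, A. (2026). Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322.

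Seneta, E. (1970). On the supercritical Galton–Watson process with immigration. *Mathematical Biosciences* 7, 9–14.

Shin, J., Ramdas, A., and Rinaldo, A. (2024). E-detectors: a nonparametric framework for sequential change detection. *New England Journal of Statistics in Data Science* 2, 229–260.

Sornette, D. (2026). Transient supercriticality in Hawkes processes: detection, identifiability, and apparent criticality. arXiv:2610.35159.

Wei, C. Z., and Winnicki, J. (1989). Some asymptotic results for the branching process with immigration. *Stochastic Processes and their Applications* 31, 261–282.

Yao, Q. (1993). Tests for change-points with epidemic alternatives. *Biometrika* 80, 179–191.
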